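# Exact Fréchet Simplification in the Plane Requires Quadratically Many Algebraic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact curve simplification under the Fréchet distance when the output vertices may lie anywhere. Given a planar curve of $m$ vertices, the question is whether some curve of at most $k$ vertices is within distance $r$ of it. We prove that every algebraic computation tree for this question has depth $\Omega(km)$ when $k_0\le k\le m/4$, where $k_0$ is an absolute constant. Square roots and bounded-error randomization are allowed, and no hardness hypothesis is used. Hence the problem takes $\Omega(m^2)$ time on a real RAM with arithmetic and square roots but no rounding. The hard instances use sequences of unit disks whose ordered stabbing lines are many isolated lines, which does not fit the usual description of planar solutions by wedges. We therefore also give a self-contained proof that the planar problem is solvable in polynomial time on such a machine.

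## 1 Introduction.

Replacing a polygonal curve by a similar one with fewer vertices is a basic step in cartography and trajectory analysis. The Fréchet distance $d_F$ is a standard measure of the resulting error.

Let $\mathbb X_m^d$ be the set of polygonal curves with $m$ vertices in $\mathbb R^d$. For two curves $\sigma$ and $\tau$, $d_F(\sigma,\tau)$ is the minimum, over all continuous monotone traversals of both curves, of the largest Euclidean distance between the two moving points. In the *simplification problem* we are given $\tau\in\mathbb X_m^d$ and $r>0$, and we seek a curve $\sigma$ with the fewest vertices such that $d_F(\sigma,\tau)\le r$. The vertices of $\sigma$ are unrestricted. The decision version asks whether $k$ vertices suffice.

Cheng and Huang [12] solved this problem in every dimension by viewing $\sigma$ as a point in an arrangement of algebraic hypersurfaces. We use the algebraic viewpoint to obtain a lower bound. We eliminate $\sigma$ and study the set of curves $\tau$ for which the answer is yes. Already in the plane, the boundary of this set has corners of algebraic degree $2^{\Omega(km)}$, and no short computation can recognize such a corner.

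### 1.1 Previous work.

**Curve simplification.** Guibas et al. [17] treated the planar problem as one of stabbing a sequence of disks in order. They stated a bound of $O(m^2\log^2m)$ for a dynamic program over stabbing wedges, and this is the bound quoted in later work [12, 13, 18]. In $\mathbb R^d$, the exact algorithm of [12] takes $O(km)^{O(dk)}$ time. The same paper finds a curve of error $r$ and at most $1+\alpha$ times the minimum size in $O(m/\alpha)^{O(d/\alpha)}$ time. Near-linear time is possible if the error is relaxed [1, 13], or if the discrete Fréchet distance is used [6].

**Lower bounds for curves.** Whether two curves of $m$ vertices are within Fréchet distance $r$ can be decided in $O(m^2)$ time [2], and nearly two logarithmic factors can be saved [11]. Bringmann [7] gave a near-quadratic lower bound conditional on SETH. However, the planar problem has algebraic decision trees of depth $O(m^{2-c})$ for some $c>0$ [9]. Bringmann and Chaudhury [8] gave a conditional cubic bound for simplification in high dimensions under non-Euclidean norms, when the vertices of $\sigma$ must be vertices of $\tau$. We know of no earlier quadratic lower bound, conditional or not, for the problem studied here in the plane.

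**Algebraic lower bounds.** Our model is that of Ben-Or [5]. Shamos and Yuval [20] showed that evaluating the mean distance among $n$ planar points needs $\Omega(n^2)$ square roots. In their problem all these roots occur in the output. Strassen [21] introduced the degree bound, and Baur and Strassen [4] extended its reach using derivatives. Lickteig [19] applied degree arguments to semialgebraic decision problems. Running a randomized tree infinitesimally close to a face and examining the product of its tests is an idea of Grigoriev et al. [16] and Grigoriev [15]. Section 3 combines these ideas.

### 1.2 Our results.

*Lower bound.* For $d\ge2$ and $k_0\le k\le m/4$, the decision problem needs depth $\Omega(km)$ in randomized algebraic computation trees with square roots (Theorem 5.3). In the plane, this holds even if the input is promised to be in general position. Thus, in this model, deciding whether a simplification exists is harder than checking a given one. The bound also implies that keeping the error $r$ while approximating the size within $1+\alpha$ costs $\Omega(m/\alpha)$ operations, for $4/m\le\alpha\le1/(k_0+1)$.

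*Isolated stabbing lines.* We construct a sequence of $2n+1$ unit disks that is stabbed in order by exactly $n$ lines (Lemma 4.2). Far from the disks, the positions that one edge can reach form $n$ separate rays. We do not see how a description by one wedge can accommodate this. We have not determined whether the algorithm of [17] can handle such inputs within its stated bound, and we do not rely on it.

*Polynomial-time algorithm.* We show that, although the reachable positions can be disconnected, their complexity in the plane stays polynomial. This gives an exact $m^{O(1)}$-time algorithm on the real RAM with square roots (Theorem 5.7). Its exponent is large, and it does not match the lower bound.

The lower bound concerns exact answers on real inputs. It says nothing about a relaxed error $(1+\varepsilon)r$ or about inputs of bounded precision.

## 2 Background results on algebraic geometry.

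An *algebraic computation tree* takes real inputs. A computation node produces a real constant, or applies one of $+,-,\times,/,\sqrt{\ }$ to inputs or earlier values. A branching node tests the sign of an input or an earlier value. Each leaf answers yes or no, and an undefined operation counts as a wrong answer.

A *randomized tree* is a distribution over finitely many trees that answers correctly with probability at least $2/3$ on every input. Its depth is the largest depth of these trees. A real RAM program with these operations and coin flips, and without rounding, unrolls into a randomized tree whose depth is at most proportional to its worst-case running time. A *program* will mean a sequence of computation nodes.

A *Nash function* on an open box is an analytic semialgebraic function. The Nash functions of variables $a=(a_1,\dots,a_q)$ form an integral domain that is algebraic over $\mathbb R[a]$. So finitely many of them generate a finite extension of the field $\mathbb R(a)$. We also use the transfer principle: a first-order statement that is true over $\mathbb R$ is true over every real closed extension of $\mathbb R$ [3].

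**Lemma 2.1 (degree bound [21, 10]).** *Let a program of $s$ steps run on $\omega$ inputs that are algebraically independent over $\mathbb R$ and lie in a real closed extension of $\mathbb R$. Let $F$ be the field generated over $\mathbb R$ by the inputs and the computed values. If $\omega$ of these elements are algebraically independent and generate $F_0$, then $[F:F_0]\le2^s$.*

*Proof.* We recall the argument in order to include square roots. The inputs and values form a generic point of an irreducible variety $V\subseteq\mathbb C^{\omega+s}$ of dimension $\omega$. Each step gives an equation of degree at most two on $V$, where a step $u=\sqrt0$ is written as $u=0$. The Jacobian of these equations in the computed values is triangular with nonzero diagonal at the generic point. So $V$ is a component of their zero set, and Bézout's inequality gives $\deg V\le2^s$. Fixing the $\omega$ chosen coordinates generically leaves exactly $[F:F_0]$ points of $V$, and this number is at most $\deg V$. ∎

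**Lemma 2.2 ([4]).** *Let a program of $s$ steps compute $g$. Let $\partial_1,\dots,\partial_n$ be derivations over $\mathbb R$, where $\partial_t$ takes the value 1 on an input $b_t$ and 0 on all other inputs. Then $O(s)$ further steps compute all of $\partial_1g,\dots,\partial_ng$.*

The usual proof applies the chain rule backwards. It covers square roots because $\partial\sqrt v=\partial v/(2\sqrt v)$ for $v\ne0$, and $\sqrt0$ is a constant.

Finally, let $R$ be a real closed field. Order the monomials $\varepsilon_1^{e_1}\cdots\varepsilon_n^{e_n}$, $e\in\mathbb Q^n$, lexicographically so that $1\gg\varepsilon_1\gg\dots\gg\varepsilon_n>0$. The Hahn series in these monomials with coefficients in $R$ form a real closed field [14]. A nonzero series $u$ has a dominant term, called its *leading term*, whose coefficient gives the sign of $u$. We write $\nu_t(u)$ for the exponent of $\varepsilon_t$ in that term.

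## 3 Corners of high degree.

The next lemma concerns a set bounded by $n$ hypersurfaces that meet in a corner. A tree must pay for the degree of their intersection, which can be far larger than the degree of any one of them.

**Lemma 3.1.** *Let $h\ge2$, and let $f_1,\dots,f_n$ be Nash functions on an open box $A$. Suppose that each $f_t$ has degree at most $2^h$ over $\mathbb R(a)$, and that $K=\mathbb R(a)(f_1,\dots,f_n)$ has degree $2^{hn}$. Suppose that a randomized tree decides whether*
$$b_t\le f_t(a)\quad\text{for some }t\in[n]$$
*for all $(a,b)$ in a neighborhood of $\{(a,f(a)):a\in A\}$. Then its depth $N$ is $\Omega(hn)$.*

*Proof.* Perturb a point of $A$ by algebraically independent infinitesimals, and call the result $a$. It lies over a real closed field $R$, and evaluation at $a$ embeds $K$ in $R$. We work with Hahn series over $R$.

Let $x_0=(a,b)$, where $b_t=f_t+\varepsilon_t$. Let $x_t$ be obtained from $x_0$ by replacing $\varepsilon_t$ with $-\varepsilon_t$. The correct answer is no at $x_0$ and yes at $x_t$. By transfer, a random tree is correct at both with probability at least $1/3$. So we can fix one tree that separates $x_0$ from $x_t$ for all $t$ in a set $I$ of size at least $n/3$. Follow the path of $x_0$ in this tree. Call a nonzero value *critical* if its sign is tested or its square root is taken. There are at most $N$ critical values.

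We claim that for each $t\in I$, some critical value $u$ has $\nu_t(u)\ne0$. Suppose not. Let $H_t$ be the field of series in which $\varepsilon_t$ has only integer exponents. It has an automorphism $\iota$ that replaces $\varepsilon_t$ by $-\varepsilon_t$, and $\iota(x_0)=x_t$. We show by induction that every value on the path lies in $H_t$ and is mapped by $\iota$ to the corresponding value for $x_t$. This is clear for arithmetic. A critical value keeps its leading term under $\iota$, so every test has the same outcome. The binomial series shows that the square root of a critical value lies in $H_t$ and has $\nu_t=0$. Its image is therefore the positive square root of the image. So $x_t$ reaches the same leaf as $x_0$, a contradiction.

Let $g$ be the product of a uniformly random subset of the critical values. For each $t\in I$, we have $\nu_t(g)\ne0$ with probability at least $1/2$. Fix $g$ so that $J=\{t:\nu_t(g)\ne0\}$ has size at least $n/6$. Let $\partial_t$ be termwise differentiation with respect to $\varepsilon_t$, and put
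$$y_t=\partial_tg/g\quad(t\in J),\qquad y_t=\varepsilon_t\quad(t\notin J).$$
For $t\in J$, the leading term of $y_t$ is $\nu_t(g)\varepsilon_t^{-1}$. By Lemma 2.2, the path extends to a program of $O(N)+|J|$ steps that computes these $y_t$. Let $F$ be the field of this program. Let $F_0$ be generated by $a$, the $y_t$ with $t\in J$, and the $b_t$ with $t\notin J$.

Put $K'=\mathbb R(a)(f_t:t\notin J)$. Distinct monomials in $y_1,\dots,y_n$ have distinct leading monomials. Hence the $y_t$ are algebraically independent over $K'$, and every nonzero element of $K'[y]$ has its leading coefficient in $K'$. The field $K'(y)$ is an algebraic extension of $F_0$, so the generators of $F_0$ are algebraically independent too.

The hypotheses give $[K:K']\ge2^{h|J|}$. Choose monomials $M_i$ such that the elements $M_i(f)$ form a basis of $K$ over $K'$. The leading term of $M_i(b)\in F$ is $M_i(f)$. Suppose that $\sum_i\lambda_iM_i(b)=0$, with $\lambda_i\in K'[y]$ not all zero. Extracting the coefficient of the largest leading monomial among the $\lambda_i$ gives a nontrivial relation among the $M_i(f)$ over $K'$, which is impossible. So the $M_i(b)$ are linearly independent over $F_0$, and $[F:F_0]\ge2^{h|J|}$.

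Lemma 2.1 now gives $O(N)+|J|\ge h|J|$. Therefore $N=\Omega(hn)$. ∎

## 4 Characterizing simplifications with stabbing lines.

We work in the plane and scale so that $r=1$. Let $B(v)$ be the closed unit disk centered at $v$. For $\tau=(v_1,\dots,v_m)$, put $B_i=B(v_i)$. Define the *tubes* $T_i=\mathrm{conv}(B_i\cup B_{i+1})$ for $i<m$, and $T_m=B_m$.

A directed line, ray or segment *stabs* a sequence of disks if it contains a point of each, in the given order. These points may coincide. A curve $\sigma$ is *feasible* if it contains points $x_1,\dots,x_m$ in order, with $x_1$ and $x_m$ its endpoints, such that $x_i\in B_i$ and the part of $\sigma$ between $x_i$ and $x_{i+1}$ lies in $T_i$. The following reformulation goes back to [17].

**Lemma 4.1.** *A curve with at most $k$ vertices within Fréchet distance 1 of $\tau$ exists if and only if a feasible curve with at most $k$ vertices exists.*

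*Proof.* A Fréchet matching supplies the points $x_i$. Conversely, consider the part of a feasible curve between $x_i$ and $x_{i+1}$. If it has two or more interior vertices, replace it by the segment $x_ix_{i+1}$. This does not increase the number of vertices. If it has one, match that vertex to a point of $v_iv_{i+1}$ within distance 1. Match each $x_i$ to $v_i$, and complete the matching by linear interpolation. ∎

We now build a sequence of disks with prescribed stabbing lines. Let $n\ge2$, let $0<s_1<\dots<s_n<1/100$, and let $\rho>0$ be small. Let $\ell_t$ be the line
$$y=s_tx-\rho\sqrt{1+s_t^2},$$
directed to the right. It touches the circle of radius $\rho$ about the origin at a point $z_t$. Define unit disks as follows.

- $U_t$ lies above $\ell_t$ and touches it at $z_t$.
- For $1\le t<n$, let $q_t$ be the point where $\ell_{t+1}$ enters $U_t$, and let $q_t'$ be the point where $\ell_t$ leaves $U_{t+1}$. The disk $L_t$ has both points on its boundary and its center below them.
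- $L_0$ lies below $\ell_1$ and touches it at $x=-3$. The disk $L_n$ lies below $\ell_n$ and touches it at $x=3$.

We call $L_0,U_1,L_1,\dots,U_n,L_n$ a *selector*. Its disks lie in the strip $|x|<5$.

**Lemma 4.2.** *Fix $0<s_1^*<\dots<s_n^*<1/100$. There is $\rho_0>0$ such that, whenever $\rho<\rho_0$ and $|s_t-s_t^*|<\rho_0$ for all $t$, the directed lines that stab the selector are exactly $\ell_1,\dots,\ell_n$.*

*Proof.* Let $\lambda$ stab the selector. It runs from $L_0$ to $L_n$, so it is directed to the right. The disks $L_0$ and $U_1$ are disjoint and lie below and above $\ell_1$, respectively. So the slope of $\lambda$ is at least $s_1$. Likewise it is at most $s_n$. It therefore lies in some $[s_t,s_{t+1}]$.

Rotate about the origin so that $\ell_t$ and $\ell_{t+1}$ make angles $-\theta$ and $\theta$ with the $x$-axis. Reflection in the $y$-axis now exchanges $U_t$ with $U_{t+1}$ and preserves $L_t$. The center of $U_t$ is $(1-\rho)(\sin\theta,\cos\theta)$.

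The point $\ell_t\cap\ell_{t+1}$ lies on the $y$-axis outside $U_t$, while $z_{t+1}$ is interior to $U_t$. So $q_t$ lies between them, and $0<x(q_t)<\rho\sin\theta$. For $\rho<1/3$, the center of $U_t$ is farther to the right of $q_t$ than the center of $L_t$ is to its left. Hence the tangents to $U_t$ and $L_t$ at $q_t$ have slopes $-\kappa_1$ and $-\kappa_2$, with $\kappa_1>\kappa_2>0$. Every point $q_t+(\xi,\zeta)$ of $U_t\cap L_t$ satisfies $-\kappa_1\xi\le\zeta\le-\kappa_2\xi$, which forces $\xi\ge0$ and $\zeta\le0$. Thus all of $U_t\cap L_t$ except $q_t$ lies strictly below $\ell_{t+1}$. Since $q_t\ne z_{t+1}$, this set is also disjoint from $U_{t+1}$.

Let $P_1\in U_t$, $P_2\in L_t$ and $P_3\in U_{t+1}$ occur in order on $\lambda$. Suppose that $x(P_2)\ge0$. Then $x(P_3)\ge0$, so $P_3$ is at least as close to the center of $U_t$ as to that of $U_{t+1}$. Hence $P_3\in U_t$, and $P_2\in U_t\cap L_t$ by convexity. So $P_2\ne P_3$, with $P_2$ on or below $\ell_{t+1}$ and $P_3$ on or above it. The slope of $\lambda$ is at most that of $\ell_{t+1}$, so $\lambda=\ell_{t+1}$. If $x(P_2)\le0$, the mirrored argument gives $\lambda=\ell_t$.

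It remains to show that each $\ell_j$ stabs the selector. In the original coordinates, its points at $x=-3$ and $x=3$ lie in $L_0$ and $L_n$. Indeed, each is below the corresponding point of tangency by an amount in $[0,1]$.

For the other disks, magnify the plane by $1/\rho$ and let $(\rho,s)\to(0,s^*)$. The lines $\ell_t$ converge to distinct tangents of the unit circle. Near the origin, $\partial U_t$ converges to the limit of $\ell_t$. The circle $\partial L_t$ converges to a line $\mu_t$ through $\ell_t\cap\ell_{t+1}$ whose slope is strictly between theirs.

In the limit, $\ell_j$ meets the other lines $\ell_t$ in strictly increasing order of $t$, with $z_j$ in the position $t=j$. For $t\notin\{j-1,j\}$, it meets $\mu_t$ strictly between $\ell_t$ and $\ell_{t+1}$. This is because these three lines pass through one point off $\ell_j$, and $s_j^*\notin[s_t^*,s_{t+1}^*]$. All these crossings are transversal, so they persist, in the same order, as crossings with the circles before the limit. We use them as stabbing points, and we use $z_j$ for $U_j$. This leaves $L_{j-1}$ (if $j>1$) and $L_j$ (if $j<n$). They contain $q_{j-1}$ and $q_j'$, which are the crossings already chosen for $U_{j-1}$ and $U_{j+1}$. ∎

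## 5 Applications.

### 5.1 Lower bound.

The hard curve starts with a selector, swings from side to side, and ends with a second selector. The first selector creates $n$ separate families of partial solutions. Every swing adds one square root to the description of each family. The second selector compares each family with its own threshold.

**The curve.** Fix $n,h\ge2$, put $s_t^*=t/(200n)$, and take $\rho$ sufficiently small in terms of $n$ and $h$. The parameter $a=(c_1,\eta_1,\dots,c_h,\eta_h)$ ranges over the box $A$ given by $9.5<c_j<10.5$ and $\rho<\eta_j<2\rho$. There are also parameters $b_1,\dots,b_n$, with $b_t$ within $O(h\rho)$ of $s_t^*$.

Put $c_j=10$ for $j\in\{-1,0,h+1,h+2\}$. Define heights by
$$p_{-1}=p_0=p_1=0,\qquad p_{j+1}=p_j-(-1)^j\eta_j\quad(j\in[h]),\qquad p_{h+2}=p_{h+1}.$$
Let $u_j=((-1)^jc_j,\,p_j)$. The curve $\tau(a,b)$ visits $u_{-1},u_0,\dots,u_{h+2}$ in order. Between $u_{j-1}$ and $u_j$ it visits the vertices of *block $j$*, defined as follows.

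- Block 0 consists of the centers of the selector with slopes $s_1^*,\dots,s_n^*$.
- For $1\le j\le h+1$, block $j$ consists of $((-1)^j,p_j)$ followed by $(-(-1)^j,p_j)$.
- Block $h+2$ consists of the centers of a second selector, translated by $o=(0,p_{h+1})$. Let $\gamma_t$ be the leftmost point of $B(o-(10,0))$ on the line through $o$ of slope $b_t$. The slope $s_t$ is chosen so that the $t$-th line of this selector passes through $\gamma_t$. If $h$ is odd, we then rotate the block by $180^\circ$ about $o$, which preserves slopes.

We have $s_t=b_t-O(\rho)$, so Lemma 4.2 applies to both selectors. The curve has $4n+3h+8$ vertices. They are obtained by ruler and compass, so $O(n+h)$ operations compute them from $(a,b)$.

**Lemma 5.1.** *The curve $\tau(a,b)$ has a feasible curve with at most $h+4$ vertices if and only if there are lines $\lambda_0,\dots,\lambda_{h+2}$ such that:*

1. *$\lambda_0$ is a line of the first selector, and $\lambda_{h+2}$ is a line of the second;*
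2. *$\lambda_j$ contains $(0,p_j)$ for $1\le j\le h+1$;*
3. *$\lambda_j$ and $\lambda_{j+1}$ share a point of $B(u_j)$ for $0\le j\le h+1$.*

*Proof.* Given the lines, take the shared points as vertices. Add a first vertex on $\lambda_0$ and a last vertex on $\lambda_{h+2}$, with the same abscissas as $u_{-1}$ and $u_{h+2}$. This curve visits all the disks in order, and its vertices are among the visiting points. So it is feasible.

Conversely, let $\sigma$ be feasible with at most $h+3$ edges, and let $y_j$ be its point assigned to $u_j$. Let *part $j$* be the part of $\sigma$ from $y_{j-1}$ to $y_j$. It crosses the strip $|x|\le8$, rightwards for even $j$ and leftwards for odd $j$. So it overlaps an edge $e_j$ heading strictly in that direction. Any choice of such edges gives $h+3$ distinct edges in order. Hence the choice is unique, and $e_0,\dots,e_{h+2}$ are all the edges of $\sigma$.

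Apart from a piece of $e_j$, part $j$ can contain only a final piece of $e_{j-1}$ and an initial piece of $e_{j+1}$. Both lie outside the strip. Therefore $e_j$ stabs the disks of block $j$. Let $\lambda_j$ be its supporting line. Property 1 follows from Lemma 4.2. For $1\le j\le h+1$, the two disks of block $j$ touch at $(0,p_j)$ and are listed against the direction of $e_j$. Both stabbing points must then be $(0,p_j)$, which gives property 2.

Let $w$ be the common vertex of $e_j$ and $e_{j+1}$. We have $|x(w)|>8$, and the $y$-intercepts of the two lines differ by $O(\rho)$. So their slopes differ by $O(\rho)$. Consequently all slopes lie in $(0,1/100)$, and all intercepts are $O(h\rho)$.

Assume that $j$ is even; the odd case is symmetric. The two neighbors of $u_j$ on $\tau$ are assigned to points of $e_j$ and $e_{j+1}$. So $w$ lies in one of the two tubes at $u_j$, and $y_j$ lies on $e_j$ or $e_{j+1}$, weakly to the left of $w$. Write $w-u_j=(\xi,\zeta)$. Since $x(w)<12$, we have $|\zeta|<1/4$.

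Suppose that $w\notin B(u_j)$. Then $w$ lies to the right of the nearly horizontal chord of $B(u_j)$ that contains $y_j$, so $\xi>0.9$. Each neighbor $v$ of $u_j$ is at least 5 to its left and within 2 of its height. Hence $\langle w-u_j,u_j-v\rangle>0$. So $u_j$ is the point of both incident edges nearest to $w$, and $w$ lies in neither tube. This contradiction proves property 3. ∎

**Following the slopes.** Let $\lambda_0$ be the $t$-th line of the first selector. The possible slopes of $\lambda_1$ form a closed interval within $O(\rho)$ of $s_t^*$. Its upper endpoint $f_{t,0}$ does not depend on $(a,b)$.

Next let $j\in[h]$, and suppose that $\lambda_j$ has slope $\beta$. Its point with abscissa $(-1)^j\xi$ lies in $B(u_j)$ if and only if $(\xi-c_j)^2+\beta^2\xi^2\le1$. The line from that point to $(0,p_{j+1})$ has slope $\beta+\eta_j/\xi$. Solving the inequality for $1/\xi$ shows that the possible slopes of $\lambda_{j+1}$ form the interval $[\varphi_j^-(\beta),\varphi_j^+(\beta)]$, where
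$$\varphi_j^\pm(\beta)=\beta+\eta_j\,\frac{c_j\pm\sqrt{1-(c_j^2-1)\beta^2}}{c_j^2-1}.\tag{1}$$
Both functions are analytic and increasing for $0<\beta<1/100$.

Define $f_{t,j}=\varphi_j^+(f_{t,j-1})$ and $f_t=f_{t,h}$. The possible slopes of $\lambda_{h+1}$ then form an interval $I_t=[g_t(a),f_t(a)]$, where $g_t<f_t$ are Nash functions on $A$.

The line $\lambda_{h+1}$ must also meet a line of the second selector in $B(u_{h+1})$. If it meets the $t$-th line there at abscissa $x$, its slope is $s_t+\rho\sqrt{1+s_t^2}/|x|$. These slopes form an interval $J_t$. Its minimum is attained at the largest $|x|$, and it equals $b_t$ by the choice of $\gamma_t$.

Both $I_t$ and $J_t$ lie within $O(h\rho)$ of $s_t^*$, so $I_t$ misses $J_{t'}$ for $t'\ne t$. Restrict $(a,b)$ to the open set where $g_t(a)<b_t<f_t(a)+\rho$ for all $t$. On this set, Lemmas 4.1 and 5.1 give
$$h+4\text{ vertices suffice for }\tau(a,b)\iff b_t\le f_t(a)\text{ for some }t.\tag{2}$$

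**Lemma 5.2.** *Each $f_t$ has degree at most $2^h$ over $\mathbb R(a)$, and $K=\mathbb R(a)(f_1,\dots,f_n)$ has degree $2^{hn}$.*

*Proof.* The first claim follows from (1). Let $K_j$ be the field generated over $\mathbb R$ by all $c_i$, $\eta_i$ and $f_{t,i}$ with $i\le j$. The variables $c_j$ and $\eta_j$ are algebraically independent over $K_{j-1}$. We obtain $K_j$ from $K_{j-1}(c_j,\eta_j)$ by adjoining the square roots of
$$1+f_{t,j-1}^2-f_{t,j-1}^2\,c_j^2,\qquad t\in[n].$$
The functions $f_{t,j-1}$ are positive and distinct. So these $n$ polynomials in $c_j$ are nonconstant, squarefree and pairwise coprime. No nonempty product of them is a square, and hence the extension has degree $2^n$. By induction, $[K_h:\mathbb R(a)]=2^{hn}$.

We still need $K=K_h$. Differentiating minimal polynomials shows that $K$ is closed under partial derivatives. By (1),
$$f_{t,j-1}=f_{t,j}-\eta_j\,\frac{\partial f_{t,j}}{\partial\eta_j}.$$
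Descending from $j=h$, we conclude that $K$ contains every $f_{t,j}$. ∎

**The bound.** Given $k\le m/4$, take $h=k-4$ and $n=\lfloor m/16\rfloor$. Subdivide an edge so that $\tau(a,b)$ has exactly $m$ vertices. By (2), a randomized tree of depth $N$ for simplification gives one of depth $N+O(m)$ for the problem of Lemma 3.1. By Lemma 5.2, $N+O(m)=\Omega(hn)$. So $N=\Omega(km)$ once $k$ exceeds an absolute constant. The same instances work in $\mathbb R^d$, because projecting $\sigma$ onto the plane of $\tau$ does not increase its error.

The bound does not depend on the tangencies in the construction. Suppose that the tree is only required to be correct where some nonzero polynomial in $(\tau,r)$ does not vanish. In the proof of Lemma 3.1, append further infinitesimals $\delta_0\gg\delta_1\gg\dots\gg\delta_{2m}$ as inputs, smaller than every positive series in the $\varepsilon_t$. Set $r=1+\delta_0$, and add $\delta_1,\dots,\delta_{2m}$ to the coordinates of $\tau$. The polynomial is now nonzero on the $n+1$ instances used in that proof.

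Their answers are unchanged. The least error achievable with $k$ vertices moves by $O(\delta_1)$, and in the no-instance it exceeded 1 by a positive series in the $\varepsilon_t$. The rest of the proof applies with each $\delta_i$ treated like an $\varepsilon_t$ with $t\notin J$ and $f_t=0$.

Finally, put $k=\lceil1/\alpha\rceil-1$. Then $(1+\alpha)k<k+1$, so approximating the minimum size within $1+\alpha$ decides whether $k$ vertices suffice.

**Theorem 5.3.** *There is a constant $k_0$ such that the following holds for $d\ge2$ and $k_0\le k\le m/4$. Every randomized algebraic computation tree that decides, for $\tau\in\mathbb X_m^d$ and $r>0$, whether some curve with at most $k$ vertices is within Fréchet distance $r$ of $\tau$ has depth $\Omega(km)$. For $d=2$, this holds even if the tree may fail on a proper algebraic subset of the inputs. For $4/m\le\alpha\le1/(k_0+1)$, finding a curve of error at most $r$ and size at most $1+\alpha$ times the minimum takes $\Omega(m/\alpha)$ operations in the same model.*

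### 5.2 Polynomial-time algorithm.

In the instances above, $n$ separate families of partial solutions survive through all the swings. If families could keep splitting, their number would grow exponentially. We show that in the plane it grows only additively. All sets below are semialgebraic, so each has finitely many connected components.

**Reachable sets.** Put $X_{0,i}=B_1\cap\dots\cap B_i$. Let $X_{j+1,i'}$ consist of the points $w'\in T_{i'}$ for which there are $i\le i'$ and $w\in X_{j,i}$ such that the segment $ww'$ stabs $B_{i+1},\dots,B_{i'}$. These sets are compact. By Lemma 4.1 and the convexity of the tubes, $j+1$ vertices suffice if and only if $X_{j,m}\ne\emptyset$. We only need $j<m$.

If $X_{j,i'}\ne\emptyset$, then $X_{j+1,i'}=T_{i'}$. For the other case we use three definitions.

- A point $w\in X_{j,i}$ *launches* a directed line if the line meets $B_{i+1}$ and contains $w$ at or before its entry into $B_{i+1}$. Let $S_{j,i}$ be the set of lines launched by points of $X_{j,i}$.
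- Let $V_{i,i'}$ be the set of directed lines that stab $B_{i+1},\dots,B_{i'}$. On such a line, the last of the entry points into $B_{i+1},\dots,B_l$ can serve as the stabbing point of $B_l$.
- For $\ell\in V_{i,i'}$, let $E_{i,i'}(\ell)$ be the part of $\ell\cap T_{i'}$ at or after all the entry points into $B_{i+1},\dots,B_{i'}$. It is a segment that contains the exit point of $\ell$ from $B_{i'}$.

If $X_{j,i'}=\emptyset$, then
$$X_{j+1,i'}=\bigcup_{i<i'}\ \bigcup_{\ell\in S_{j,i}\cap V_{i,i'}}E_{i,i'}(\ell).\tag{3}$$
The inclusion $\supseteq$ is immediate. For the other inclusion, note that $X_{j,i}\cap B_{i+1}\subseteq X_{j,i+1}$. So we can *raise* the index $i$ of the starting point $w$ until $w\notin B_{i+1}$. The index stays below $i'$, the segment still stabs the remaining disks, and $w$ now launches its supporting line. In particular, every point in (3) arises from a launching point outside $B_{i+1}$.

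**Pencils and anchors.** Let $\mathcal C$ be the arrangement of the distinct circles $\partial B_i$, and let $Z$ be the set of points that lie on two of them. A *pencil* is either the family of directed lines through a point of $Z$, or the family of directed tangents that have a given circle on a given side. The point of $Z$, or the point of tangency, is the *contact point*. An *anchor* is a line that lies in two pencils. There are $O(m^2)$ pencils and $O(m^4)$ anchors.

The *type* of a directed line is the order, with ties, of its entry and exit points on the disks that it meets. It is locally constant outside the pencils, and locally constant along a pencil away from the anchors. We use the following observation twice.

> **(S)** Let $\ell$ not be an anchor, and let $u\in\ell\setminus Z$. Move $\ell$ in its pencil, or, if it has none, rotate it about a point other than $u$. Then every point near $u$ in the same cell of $\mathcal C$ lies on a nearby line of this family. That line has the same type, and the point has the same position relative to its entry and exit points.

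If $u$ is a point of tangency, the nearby points of tangency show this. Otherwise the family sweeps a neighborhood of $u$, and it is transversal to the circle through $u$, if there is one.

**Dead ends.** A *dead end of level $j$* is a component of some $X_{j,i}$, $i<m$, that misses $B_{i+1}$.

Suppose that $X_{j,i'}=\emptyset$. Fix one of the disks, and let $\pi(\ell)$ denote either always the entry point or always the exit point of $\ell$ on it. For $i<i'$, let $W_i$ be the set of $\ell\in V_{i,i'}$ for which $\pi(\ell)$ exists and lies at or after the entries into $B_{i+1},\dots,B_{i'}$. The sets $W_i$ are compact and increase with $i$. Put
$$\mathcal L_\pi=\bigcup_{i<i'}(S_{j,i}\cap W_i).$$

**Lemma 5.4.** *Let $C$ be a component of $\mathcal L_\pi$ that contains no anchor. Then there are $i<i'$ and a dead end $D\subseteq X_{j,i}$ such that every point of $D$ launches a line of $C\cap W_i$.*

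*Proof.* Let $Q_i$ be the closed set of points of $X_{j,i}$ that launch a line of $C\cap W_i$. Take the largest $i$ with $Q_i\ne\emptyset$. Then $Q_i$ misses $B_{i+1}$, since otherwise we could raise the index while keeping the line. It suffices to show that $Q_i$ is open in $X_{j,i}$.

Let $w\in Q_i$ launch $\ell\in C\cap W_i$. Then $w$ is strictly before the entry into $B_{i+1}$. If $\ell$ lies in a pencil and its contact point is not $w$, every point near $w$ lies on a nearby line of that pencil. This line has the same type, so it lies in $W_i$.

Otherwise $\ell$ has no contact point after $w$. Membership in $W_i$ says that the line meets the disks involved, and that its entry into $B_l$ is no later than $\pi$ and than its exit from $B_{l'}$, for $i<l\le l'\le i'$. On $\ell$, these exit points and $\pi(\ell)$ all come after $w$. A tangency, or a tie between different circles in one of these inequalities, would therefore be a contact point after $w$. So there is none, and all lines near $\ell$ lie in $W_i$.

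In both cases, every point of $X_{j,i}$ near $w$ launches a line of $W_i$ near $\ell$. That line lies in $\mathcal L_\pi$, and hence in $C$. ∎

**Lemma 5.5.** *The following bounds hold for all $j<m$.*

1. *There are $O(m^6)$ dead ends of level $j$.*
2. *Each set $X_{j,i}\cap\partial B_l$ has $O(m^8)$ components.*
3. *For each pencil $P$, the set $S_{j,i}\cap P$ has $O(m^9)$ components.*

*Proof.* (1) Level 0 has at most one dead end. For each dead end $D\subseteq X_{j,i}$, fix a point $w_D\in D$. Also fix a ray from $w_D$ that stabs $B_{i+1},\dots,B_{i(D)}$ with $i(D)$ as large as possible, and let $\ell_D$ be its line.

For $i<i'\le i(D)$, the rays from $w_D$ that stab $B_{i+1},\dots,B_{i'}$ form a connected set (compare [13]). To see this, let two of them have stabbing points $w_D+\xi_lu$ and $w_D+\xi_l'u'$. All $\xi_l$ and $\xi_l'$ are positive because $w_D\notin B_{i+1}$. For $\theta\in[0,1]$, the ray with direction $(1-\theta)u+\theta u'$ meets the segment between these two points at parameter $((1-\theta)/\xi_l+\theta/\xi_l')^{-1}$. This parameter is nondecreasing in $l$.

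Now let $D'\subseteq X_{j+1,i'}$ be a dead end. At most $m$ dead ends have $X_{j,i'}\ne\emptyset$, so assume that $X_{j,i'}=\emptyset$. Let $\pi$ be the exit point from $B_{i'}$, so that $W_i=V_{i,i'}$. By (3), $D'$ contains $\pi(C)$ for some component $C$ of $\mathcal L_\pi$. If $C$ contains an anchor, then this anchor and $i'$ determine $D'$. This accounts for $O(m^5)$ dead ends.

Otherwise, take the dead end $D\subseteq X_{j,i}$ given by Lemma 5.4. Then $i'\le i(D)$, and the connectivity just proved gives $\ell_D\in C$. Hence $E_{i,i'}(\ell_D)\subseteq D'$. If $i'<i(D)$, this segment contains the stabbing point of $B_{i'+1}$, which is impossible for a dead end. So $i'=i(D)$, and $D$ determines $D'$. Thus the number of dead ends grows by $O(m^5)$ per level.

(2) The claim is clear at level 0 and for a whole tube. In the remaining case, (3) gives
$$X_{j+1,i'}\cap\partial B_l=T_{i'}\cap\bigl(\pi(\mathcal L_\pi)\cup\pi'(\mathcal L_{\pi'})\bigr),$$
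where $\pi$ and $\pi'$ are the entry and exit points on $B_l$. The tube meets the circle in $O(1)$ arcs, so it suffices to count the components of $\mathcal L_\pi$. By Lemma 5.4, each contains an anchor or a line of $W_i$ launched by some $w_D\in X_{j,i}$. As a line rotates about $w_D$, its type changes $O(m^2)$ times. So each dead end accounts for $O(m^2)$ components.

(3) Let $I\ne P$ be a component of $S_{j,i}\cap P$ without an anchor. Let $Q$ be the closed set of points of $X_{j,i}$ that launch a line of $I$. By (S), $Q\cap\kappa$ is open in $X_{j,i}\cap\kappa$ for every cell $\kappa$ of $\mathcal C$. If $Q$ missed all the circles, it would thus contain a component of $X_{j,i}$. But every such component meets a circle, by (3) in the nontrivial case. Hence $Q$ contains a component of $X_{j,i}\cap\kappa$ for some vertex or arc $\kappa$. Charge $I$ to a fixed point of that component.

By part (2), there are $O(m^9)$ such points. If $P$ consists of the lines through $z\in Z$, then $z$ is not charged. Otherwise the constancy of the type would make $I$ open in $P$, and so $I=P$. Every other point lies on at most two lines of $P$, so it is charged at most twice. ∎

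A *window of level $j$* is a line that is an endpoint of a component of some $S_{j,i}\cap P$. Let $\mathcal A_0$ be the planar arrangement of the circles and the anchors. Let $\mathcal A_{j+1}$ be obtained from $\mathcal A_0$ by adding the windows of level $j$. By Lemma 5.5, one polynomial in $m$ bounds the sizes of all these arrangements.

**Lemma 5.6.** *Each $X_{j,i}$ is a union of cells of $\mathcal A_j$.*

*Proof.* The sides of the tubes lie on anchors. So the tubes and the sets $X_{0,i}$ are unions of cells of $\mathcal A_0$. It remains to treat (3). Since $X_{j+1,i'}$ is closed, it suffices to show that it is open within each edge or face $\kappa$ of $\mathcal A_{j+1}$.

Let $w'\in\kappa\cap E_{i,i'}(\ell)$, where $\ell$ is launched by a point $w\notin B_{i+1}$. Then $\kappa\subseteq T_{i'}$. If $\ell$ is an anchor or a window, then $\kappa$ is an edge on $\ell$ that meets no circle, so $\kappa\subseteq E_{i,i'}(\ell)$. Otherwise, move $\ell$ slightly in its pencil, or rotate it about $w$ if it has no pencil. It remains in $S_{j,i}\cap V_{i,i'}$. By (S), the corresponding segments cover a neighborhood of $w'$ in $\kappa$. ∎

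**The algorithm.** We maintain $\mathcal A_j$, with every cell labeled by the sets $X_{j,i}$ that contain it. From these labels, membership of a given line in $S_{j,i}$ can be tested in polynomial time. Membership in $V_{i,i'}$ is read off from the type of the line.

Let a line move in a pencil or rotate about a point. The outcome of these tests can change only when the line passes a vertex of $\mathcal A_j$ or becomes tangent to a further circle. So it suffices to test these critical lines and one line between each two consecutive ones. Doing this for every pencil yields the windows, and hence $\mathcal A_{j+1}$. Doing it for the lines through a point $w'$ decides, by (3), whether $w'\in X_{j+1,i'}$. By Lemma 5.6, one such point per cell determines the new labels.

All points and lines involved are constructed by ruler and compass. We stop at the first $j$ with $X_{j,m}\ne\emptyset$. Repeating the point test backwards recovers a feasible curve, and Lemma 4.1 turns it into a simplification.

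**Theorem 5.7.** *Given $\tau\in\mathbb X_m^2$ and $r>0$, a curve $\sigma$ of minimum size with $d_F(\sigma,\tau)\le r$ can be computed in $m^{O(1)}$ time on a real RAM with unit-cost arithmetic and square roots.*

## 6 Conclusion.

Exact Fréchet simplification in the plane can be done with polynomially many algebraic operations, and it needs at least quadratically many. Both facts come from the behavior of the separate families of partial solutions. Their number grows only additively, yet linearly many of them can survive while each accumulates its own square roots. We leave open whether $O(km\,\mathrm{polylog}\,m)$ operations suffice. Because of the nested square roots, our algorithm also leaves open whether the planar problem can be solved in polynomial time in the bit model.

## References

[1] P. K. Agarwal, S. Har-Peled, N. H. Mustafa, and Y. Wang. Near-linear time approximation algorithms for curve simplification. *Algorithmica*, 42, 2005.

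[2] H. Alt and M. Godau. Computing the Fréchet distance between two polygonal curves. *Int. J. Comput. Geom. Appl.*, 5, 1995.

[3] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[4] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.*, 22, 1983.

[5] M. Ben-Or. Lower bounds for algebraic computation trees. In *Proc. STOC*, 1983.

[6] S. Bereg, M. Jiang, W. Wang, B. Yang, and B. Zhu. Simplifying 3D polygonal chains under the discrete Fréchet distance. In *Proc. LATIN*, 2008.

[7] K. Bringmann. Why walking the dog takes time: Fréchet distance has no strongly subquadratic algorithms unless SETH fails. In *Proc. FOCS*, 2014.

[8] K. Bringmann and B. R. Chaudhury. Polyline simplification has cubic complexity. In *Proc. SoCG*, 2019.

[9] K. Buchin, M. Buchin, W. Meulemans, and W. Mulzer. Four Soviets walk the dog: improved bounds for computing the Fréchet distance. *Discrete Comput. Geom.*, 58, 2017.

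[10] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[11] T. M. Chan and I. M. Hair. Shaving two logs for discrete and continuous Fréchet distance. arXiv:2610.16360, 2026.

[12] S.-W. Cheng and H. Huang. Solving Fréchet distance problems by algebraic geometric methods. In *Proc. SODA*, 2024.

[13] S.-W. Cheng, H. Huang, and L. Jiang. Simplification of trajectory streams. In *Proc. SoCG*, 2025. arXiv:2503.23025.

[14] A. J. Engler and A. Prestel. *Valued Fields*. Springer, 2005.

[15] D. Grigoriev. Randomized complexity lower bound for arrangements and polyhedra. *Discrete Comput. Geom.*, 21, 1999.

[16] D. Grigoriev, M. Karpinski, F. Meyer auf der Heide, and R. Smolensky. A lower bound for randomized algebraic decision trees. In *Proc. STOC*, 1996.

[17] L. J. Guibas, J. E. Hershberger, J. S. B. Mitchell, and J. S. Snoeyink. Approximating polygons and subdivisions with minimum-link paths. *Int. J. Comput. Geom. Appl.*, 3, 1993.

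[18] M. van de Kerkhof, I. Kostitsyna, M. Löffler, M. Mirzanezhad, and C. Wenk. Global curve simplification. In *Proc. ESA*, 2019. arXiv:1809.10269.

[19] T. Lickteig. Semi-algebraic decision complexity, the real spectrum, and degree. *J. Pure Appl. Algebra*, 110, 1996.

[20] M. I. Shamos and G. Yuval. Lower bounds from complex function theory. In *Proc. FOCS*, 1976.

[21] V. Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numer. Math.*, 20, 1973.
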